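\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pd}{\mathcal{P}_{\delta}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[What Can Replace Large Support?]{What Can Replace Large Support in Nonseparable Triangular Models?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The structural functions of a nonseparable triangular model are nonparametrically identified when the instrument has large support. Discrete instruments are known to suffice under particular restrictions, such as scalar heterogeneity or linearity in finitely many random coefficients. This paper proves a converse. If heterogeneity is multidimensional and its dependence on the control variable is unrestricted, an instrument with $K$ values determines finitely many moments of the heterogeneity and locally nothing else, even when the outcome equation is known. In smooth models there are at most $2K^2-3K+2$ such moments, and the order $K^2$ is exact. For analytic outcome equations with multidimensional heterogeneity we obtain a characterization. Some discrete instrument identifies the average structural function if and only if the equation is linear in finitely many random coefficients, a binary instrument allows exactly two, and no discrete instrument identifies the distribution or quantile structural function. Continuous instruments without large support do not permit estimation of the distribution structural function at any polynomial rate. In the normal random coefficient system its identified interval has length of exact order $K^{-1/2}$.
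\end{abstract}

\maketitle

\section{Introduction}

Control functions are a standard way to handle an endogenous treatment whose effect varies across individuals. In the triangular model of Imbens and Newey (2009) they identify the average, distribution and quantile structural functions with no restriction on the outcome equation, provided that the instrument can move every individual to every treatment level. Few instruments can, and a discrete instrument never can when the treatment is continuous. Chernozhukov, Fern\'andez-Val, Newey, Stouli and Vella (2020), hereafter CFNSV, dispense with this large support condition. They specify the outcome through a Kronecker product of finitely many functions of the treatment and of the control variable, and they point to a trade-off between support and restrictions. That trade-off has been explored one specification at a time. We ask which restrictions can take the place of large support and which cannot.

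A restriction may bear on the outcome equation, on the distribution of the heterogeneity in that equation, or on selection, by which we mean the dependence between the heterogeneity and the control variable. The first two are statements about preferences and technologies. The third is what an instrument is meant to spare the researcher from modelling. We leave selection unrestricted and determine what the first two can achieve. The answer turns on one observation. Each value of the control variable defines an experiment with $K$ arms, which reveals the means of additive functions of $K$ potential outcomes. A population mean is identified only if it is identified in almost every such experiment. Different experiments use different treatment levels, and with multidimensional heterogeneity their spaces of additive functions have a finite dimensional intersection.

Two restrictions on the outcome equation are known to work with discrete instruments. Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015) assume scalar heterogeneity; see Gunsilius (2026) for a multivariate counterpart. Masten and Torgovitsky (2016) and Newey and Stouli (2018), following Florens, Heckman, Meghir and Vytlacil (2008), assume linearity in finitely many random coefficients and identify average effects. The closest result to ours is the order condition of Newey and Stouli (2018), which takes the linear form as given. To reach distributions and quantiles, CFNSV, Newey and Stouli (2021), and Chernozhukov, Fern\'andez-Val, Han and W\"uthrich (2024) restrict the distribution of potential outcomes given the control variable. Franguridi and Liu (2025) and Tan, Blanchet and Syrgkanis (2026) compute bounds by optimal transport. Escanciano (2020) shows that distributions of heterogeneity often have infinite efficiency bounds. These papers do not determine which outcome equations admit identification. In spirit our characterization resembles that of Chamberlain (2010) for the panel logit model.

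We borrow several tools. The duality between identification and the range of a linear map appears in Severini and Tripathi (2006) and, for potential outcomes with a discrete treatment, in Navjeevan, Pinto and Santos (2023). Compactness of conditional expectations is used to study additive spaces in $L^2$ by Breiman and Friedman (1985) and Bickel, Klaassen, Ritov and Wellner (1993). We need an $L^1$ version in order to construct probability distributions. Our dimension count is Bol's bound from web geometry (Blaschke and Bol, 1938; Pereira and Pirio, 2015). The scarcity of sums of functions of fixed smooth indices goes back to Vitushkin and Henkin (1967), and our argument for binary instruments is a relative of Lie's theory of translation surfaces. The oscillating perturbations behind our rates are familiar from limited angle tomography (Natterer, 1986); see Gaillac and Gautier (2022) for exogenous random coefficients, and Lindsay and Basak (2000) for how little moments reveal about a distribution.

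Our contributions are four. First, we show that a discrete instrument locally restricts the joint distribution of potential outcomes through finitely many moments only. This requires no smoothness, and covers infinite dimensional heterogeneity and discrete or mixed outcomes. Second, in smooth models we bound the number of moments by a quadratic in $K$ that does not depend on the model. Third, we characterize the analytic outcome equations with multidimensional heterogeneity whose structural functions a discrete instrument can identify. A finite basis in the treatment, adopted by CFNSV as a baseline, is necessary for the average structural function, and no outcome equation delivers the other two. Fourth, we quantify the failure for the distribution structural function, both as $K$ grows and for continuous instruments.

Section \ref{sec:model} sets out the model, Section \ref{sec:id} states the identification results, and Section \ref{sec:asy} gives rates. All proofs are in the Appendix.

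\section{Modelling Framework}\label{sec:model}

An outcome $Y$, a treatment $X$ with values in an open interval $\X$, and an instrument $Z$ are generated by
\begin{equation}\label{eq:model}
Y=g(X,\eps),\qquad X=h(Z,V),\qquad (\eps,V)\text{ independent of }Z,\qquad V\sim U(0,1).
\end{equation}
The disturbance $\eps$ takes values in a measurable space $\E$, the functions $g$ and $h$ are jointly measurable, and $v\mapsto h(z,v)$ is continuous and strictly increasing. Thus $V=F_X(X\mid Z)$ is the control variable. Covariates can be conditioned on and are omitted. We write $P$ for the law of $(\eps,V)$, $P_\eps$ for that of $\eps$, and $g_x:=g(x,\cdot)$ for the potential outcome at $x$. The average, distribution and quantile structural functions (ASF, DSF and QSF) are
\[
\mu(x)=E[g_x(\eps)],\qquad G(y,x)=\Pr(g_x(\eps)\le y),\qquad Q(\tau,x)=\inf\{y:G(y,x)\ge\tau\}.
\]
Statements about the ASF presume that $E|g_x(\eps)|<\infty$ for all $x$.

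\begin{condition}[Discrete Instrument]\label{a:Z}
$Z$ takes the values $z_1,\dots,z_K$, each with positive probability.
\end{condition}

Let $x_k(v):=h(z_k,v)$ and $\X(v):=\{x_1(v),\dots,x_K(v)\}$.

\subsection{Unrestricted Selection}

A law $\widetilde P$ of $(\eps,V)$ is \emph{observationally equivalent} to $P$ if, with the same $g$, $h$ and law of $Z$, it generates the same law of $(Y,X,Z)$. Under Assumption \ref{a:Z} this holds if and only if
\begin{equation}\label{eq:oe}
\int\phi\big(g(x_k(v),e),v\big)\,d(\widetilde P-P)(e,v)=0
\end{equation}
for all $k$ and all bounded measurable $\phi$. In particular $V$ remains uniform. Fix $\delta\in(0,1)$, as small as desired, and let
\[
\Pd:=\{\widetilde P\text{ observationally equivalent to }P:\ (1-\delta)P\le\widetilde P\le(1+\delta)P\}.
\]
A parameter is \emph{identified} if it has the same value at every observationally equivalent law at which it is defined. It is \emph{locally identified} if it is constant on $\Pd$.

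Our negative results establish failure of local identification with $g$ known. They therefore apply to every model that contains $\Pd$. This includes models in which $g$ is unknown and subject to shape restrictions, models with a more general first stage, and models that allow only a slight departure from a benchmark for selection.

\subsection{Multidimensional Heterogeneity}

The nominal dimension of $\eps$ has no content, since any random vector is a measurable function of a scalar. What matters is whether one potential outcome determines another.

\begin{condition}[Multidimensional Heterogeneity]\label{a:het}
There are probability measures $\nu$ on $\E$ and $\rho$ on $(0,1)$ such that: (a) $P\ge\kappa\,(\nu\times\rho)$ for some $\kappa>0$; (b) for all $x\ne\tilde x$ in $\X$, the law of $(g_x,g_{\tilde x})$ under $\nu$ has a square integrable density with respect to the product of its marginals.
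\end{condition}

Part (a) says that some subpopulation $\nu$ is represented over a range of values of the control variable. Part (b) excludes rank invariance for continuous outcomes, and requires no uniformity in $(x,\tilde x)$. It holds when $x\mapsto g_x$ is a Gaussian process with no perfectly correlated pair. It survives any measurable transformation of each $g_x$, such as censoring, because the new density is a conditional expectation of the old one. The next assumption is a primitive condition for smooth models. Gradients are taken in $e$, and smooth means $C^\infty$.

\begin{condition}[Smooth Model]\label{a:smooth}
$\E\subset\R^d$ is open and $g$ is smooth. For a closed ball $B\subset\E$ with interior $B^\circ$ and an open interval $\V_0\subset(0,1)$: (a) $P$ is at least a positive multiple of Lebesgue measure on $B\times\V_0$; (b) $\nabla g_x(e)$ and $\nabla g_{\tilde x}(e)$ are linearly independent for all $e\in B$ and $x\ne\tilde x$.
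\end{condition}

\begin{lemma}\label{l:prim}
Assumption \ref{a:smooth} implies Assumption \ref{a:het} with $\nu$ and $\rho$ uniform on $B$ and $\V_0$.
\end{lemma}

Assumption \ref{a:smooth}(b) holds for $g(x,e)=e_1+e_2x$, the equation behind the quantile regression baseline of CFNSV. That baseline also makes both coefficients functions of one rank variable given $V$, and linear in $\Phi^{-1}(V)$, where $\Phi$ is the standard normal CDF. These are restrictions on the law of $\eps$ given $V$, and we do not impose them.

\section{Identification}\label{sec:id}

\subsection{What a Discrete Instrument Reveals}

Our main result describes the identified set for the distribution of heterogeneity near the truth. We write $r\nu$ for the signed measure with density $r$ relative to $\nu$.

\begin{theorem}[Finitely Many Moments]\label{t:main}
Under Assumptions \ref{a:Z} and \ref{a:het}, there are $c>0$ and a finite vector $t=(t_1,\dots,t_J)'$ of linearly independent functions in $L^1(\nu)$, with $t_1=1$, such that the following hold.
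\begin{itemize}
\item[(a)] For every measurable $r$ with $|r|\le c$, the measure $P_\eps+r\nu$ is the law of $\eps$ under some member of $\Pd$ if and only if $\int t\,r\,d\nu=0$.
\item[(b)] If $E|\psi(\eps)|<\infty$ and $E[\psi(\eps)]$ is locally identified, then $\psi$ is $\nu$-a.e.\ a linear combination of $t_1,\dots,t_J$.
\end{itemize}
\end{theorem}

The data consist of $K$ bivariate distributions and cover a continuum of treatment levels. Nevertheless, any small reweighting of the subpopulation that preserves $J$ moments can be concealed exactly by a change in selection.

\begin{corollary}\label{c:main}
Suppose that Assumptions \ref{a:Z} and \ref{a:het} hold.
\begin{itemize}
\item[(a)] If the ASF is locally identified on $\X$, there is $p:\X\to\R^J$ such that, for each $x$,
\begin{equation}\label{eq:rc}
g(x,e)=p(x)'t(e)\quad\text{for $\nu$-a.e.\ }e.
\end{equation}
If only the effects $\mu(x)-\mu(\bar x)$ are locally identified, then \eqref{eq:rc} holds with the additional term $g(\bar x,e)$ on the right.
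\item[(b)] If $g_x$ has more than $J$ support points under $\nu$, then neither $G(\cdot,x)$ nor $Q(\cdot,x)$ is locally identified.
\item[(c)] Let $\theta\mapsto r_\theta$ be continuous from $\R^J$ to $L^\infty(\nu)$, with $r_0=0$ and $\int r_\theta\,d\nu=0$. Every sufficiently small sphere about the origin contains a $\theta$ such that two laws of $(\eps,V)$ in model \eqref{eq:model}, with marginals $P_\eps+r_\theta\nu$ and $P_\eps+r_{-\theta}\nu$, generate the same data.
\end{itemize}
\end{corollary}

When $\nu$ and $P_\eps$ have the same null sets, part (a) gives $E[g_x(\eps)\mid V]=p(x)'q(V)$ with $q(V)=E[t(\eps)\mid V]$. The product form of the control regression is thus a consequence of identification.

Part (c) concerns restrictions on the distribution of heterogeneity, convex or not. A restriction that leaves room for $J$ such parameters does not identify that distribution. For example, take $g(x,e)=e_1+e_2x$, $\nu=N(0,I_2)$, $P=\nu\times U(0,1)$ and $r_\theta(e)=\sum_j\theta_jb_j(e_1)$, with $b_j$ bounded, centred and linearly independent. Intercept and slope are independent under each $P_\eps+r_\theta\nu$. Different $\theta$ give different DSFs, because convolution with a normal law is one-to-one. Hence independence of the coefficients does not identify the DSF, however large $K$ is.

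\subsection{An Order Condition}

In smooth models the number of moments is bounded in terms of $K$ alone.

\begin{theorem}[Number of Moments]\label{t:order}
Under Assumptions \ref{a:Z} and \ref{a:smooth}, with $\nu$ and $\rho$ as in Lemma \ref{l:prim}, the functions $t_j$ are smooth on $B^\circ$ and
\[
J\le 2K^2-3K+2 .
\]
For every $x\in\X$ and every $y\in g_x(B^\circ)$, neither $G(y,x)$ nor $Q(\tau,x)$ at $\tau=G(y,x)$ is locally identified.
\end{theorem}

The order $K^2$ cannot be improved. Let $g(x,e)=e_1+e_2x$, let $\eps$ be bounded, and let $x_1(v),\dots,x_K(v)$ be distinct. For $j<K$, the function $x\mapsto E[(\eps_1+\eps_2x)^j\mid V=v]$ is a polynomial of degree at most $j$ that is known at $K$ points. All moments of $\eps$ of order less than $K$ are therefore identified, and $J\ge K(K+1)/2$.

\subsection{A Characterization}

For analytic outcome equations the gradient condition can be dropped, and the only case left aside is scalar heterogeneity.

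\begin{condition}[Analytic Model]\label{a:an}
$\E\subset\R^d$ is open and connected, $g$ is real analytic on $\X\times\E$, and $P$ has a continuous positive density on $\E\times(0,1)$.
\end{condition}

We call heterogeneity \emph{scalar} if $\nabla g_x(e)$ and $\nabla g_{\tilde x}(e)$ are linearly dependent for all $x,\tilde x,e$. Near any point where some gradient is nonzero, all potential outcomes are then functions of one index, as in Torgovitsky (2015) and D'Haultf{\oe}uille and F\'evrier (2015). Let $L(g)$ be the least $L$ for which
\begin{equation}\label{eq:lin}
g(x,e)=p_0(x)+p(x)'\alpha(e),\qquad p:\X\to\R^L,\quad\alpha:\E\to\R^L,
\end{equation}
with $L(g)=\infty$ if there is none. Thus $L(g)$ counts the random coefficients $\alpha(\eps)$, and $L(g)+1$ is the dimension of the span of the constants and $\{g_x:x\in\X\}$.

\begin{theorem}[Characterization]\label{t:char}
Suppose that Assumptions \ref{a:Z} and \ref{a:an} hold and that heterogeneity is not scalar.
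\begin{itemize}
\item[(a)] If the ASF is locally identified on $\X$, then $L(g)\le(2K-1)(K-1)$. Conversely, if $L(g)<\infty$, the ASF is identified under some first stage with $K=L(g)$.
\item[(b)] For $K=2$, the ASF is identified if and only if it is locally identified, and if and only if $L(g)=2$ and the vectors $p(x_1(v))$ and $p(x_2(v))$ in \eqref{eq:lin} are linearly independent for a.e.\ $v$.
\item[(c)] Neither $G(\cdot,x)$ nor $Q(\cdot,x)$ is locally identified at any $x$ for which $g_x$ is nonconstant.
\end{itemize}
\end{theorem}

Sufficiency in (a) and (b) is the argument of Masten and Torgovitsky (2016) and Newey and Stouli (2018). Necessity is new. As an illustration, in the model $\log Y=\eps_1+\eps_2X$ a binary instrument can identify the ASF of $\log Y$. No discrete instrument identifies the ASF of $Y$, since the functions $e\mapsto\exp(e_1+e_2x)$ are linearly independent.

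\begin{rem}
The bound in (a) must be quadratic. For $K\ge2$, $\X=(0,\infty)$ and $\E=(0,1)^2$, let $g(x,e)=\sum_{j=1}^{K-1}\exp(jx)(e_1+e_2x)^j$. Then $L(g)=K(K+1)/2-1$. Because $\eps_1+\eps_2X$ can be recovered from $(Y,X)$, the argument after Theorem \ref{t:order} identifies the ASF whenever $\X(v)$ has $K$ points for a.e.\ $v$. Nonlinear transformations of the outcome can thus identify models with many more coefficients than instrument values. We have not determined the best constant for $K\ge3$.
\end{rem}

\begin{rem}
If $h$ is smooth in $v$, the alternatives used to prove (a) and (c) differ from the true density by arbitrarily small multiples of smooth functions with compact support. Assuming that selection is smooth therefore does not restore identification. Equality restrictions on selection, such as rank similarity or the specifications of CFNSV, lie outside our results and can restore it.
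\end{rem}

\section{Asymptotic Theory}\label{sec:asy}

We now ask how much is gained for the DSF from a richer instrument. Assumption \ref{a:Z} is imposed only where stated. A sequence of laws $P_n$ of $(\eps,V)$ with $V$ uniform is \emph{indistinguishable} from $P$ if $|dP_n/dP-1|\le\delta$ and the total variation distance between the laws of $n$ i.i.d.\ observations of $(Y,X,Z)$ under $P_n$ and $P$ tends to zero. Let $G_n$ be the DSF under $P_n$. A confidence interval with asymptotic coverage $1-\alpha$ under both $P$ and $P_n$ then has length at least $|G_n(y,x)-G(y,x)|$, with probability at least $1-2\alpha-o(1)$ under $P$.

\begin{theorem}[No Polynomial Rate]\label{t:poly}
Suppose that Assumption \ref{a:smooth} holds and that large support fails at $x$, in the sense that a compact set $\X_0\subset\X\setminus\{x\}$ contains $h(z,v)$ for all $z$ and all $v\in\V_0$. For every $y\in g_x(B^\circ)$, $\gamma>0$ and integer $m\ge0$, there is a sequence indistinguishable from $P$ such that
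\[
|G_n(y,x)-G(y,x)|\ge n^{-\gamma}\quad\text{for all large }n,
\]
and the density of $P_n-P$ tends to zero uniformly with its derivatives up to order $m$.
\end{theorem}

The normal system admits explicit rates.

\begin{theorem}[Normal System]\label{t:normal}
Let $g(x,e)=e_1+e_2x$ on $\R\times\R^2$, and let $(\eps_1,\eps_2,\Phi^{-1}(V))$ be nondegenerate normal under $P$. Fix $(y,x)$. Suppose that $|h(z,v)-x|\ge\Delta>0$ for all $z$ and all $v$ in a compact interval $\V_0\subset(0,1)$ of positive length. There are a universal constant $C$ and a constant $c>0$, depending only on $(P,y,x,\Delta,\V_0,\delta)$, such that the following hold.
\begin{itemize}
\item[(a)] Under Assumption \ref{a:Z}, the values of $G(y,x)$ over $\Pd$ form an interval of length at least $cK^{-1/2}$. If $\X(v)$ has $K$ points for a.e.\ $v$, its values over all observationally equivalent laws form an interval of length at most $CK^{-1/2}$.
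\item[(b)] For any distribution of $Z$, some sequence indistinguishable from $P$ satisfies $|G_n(y,x)-G(y,x)|\ge c(\log n)^{-1/2}$ for all large $n$.
\end{itemize}
\end{theorem}

The upper bound in (a) uses only the first $K-1$ conditional moments of the potential outcome, so the rest of the data improves it by at most a constant factor. Part (b) is a lower bound, and we do not claim a matching estimator. Together with Theorem \ref{t:poly}, it shows that root-$n$ confidence bands for the DSF without large support, such as those of CFNSV, cannot be obtained from the form of the outcome equation alone.

\appendix

\section{Identification}

\subsection{Notation}

Let $\|\cdot\|$ be the norm of $L^1(\nu)$, let $H_x\subset L^1(\nu)$ be the closed subspace of functions of $g_x$, and put $S(v):=\sum_{x\in\X(v)}H_x$. For $T\subset L^1(\nu)$, $T^\perp$ is its annihilator in $L^\infty(\nu)$. We use two facts repeatedly.

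(F1) Every set of full $\rho$-measure contains $v,\tilde v$ with $\X(v)\cap\X(\tilde v)=\emptyset$. Indeed, by strict monotonicity each $\X(v)$ meets $\X(\tilde v)$ for at most $K^2$ values $\tilde v$, and $\rho$ has no atoms because $\kappa\rho$ is bounded by Lebesgue measure.

(F2) If $\chi\ge0$ is smooth with compact support, the image of $\chi(e)\,de$ under a smooth submersion has a smooth, compactly supported density, which is positive on the image of $\{\chi>0\}$. To see this, use a partition of unity and local coordinates that extend the submersion.

\subsection{Proof of Lemma \ref{l:prim}}

Part (a) of Assumption \ref{a:het} is immediate. For part (b), let $u_1=g_x$ and $u_2=g_{\tilde x}$, with marginal densities $f_1,f_2$ and joint density $f_{12}$ under $\nu$. Since $(u_1,u_2)$ is a submersion near the compact set $B$, $f_{12}$ is bounded. The set $u_i(B^\circ)$ is an open interval with closure $u_i(B)$, and by (F2) $f_i$ is bounded away from zero on its compact subsets.

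A point at which $u_i$ is maximal or minimal over $B$ lies on the boundary, and $\nabla u_i$ is normal to the boundary there. Hence no point is extremal for both $u_1$ and $u_2$. By compactness, $\max\{f_1(u_1),f_2(u_2)\}$ is bounded away from zero on $B$. Therefore
\[
\iint\frac{f_{12}^2}{f_1f_2}=\int\frac{f_{12}(u_1,u_2)}{f_1(u_1)f_2(u_2)}\,d\nu\le C\sum_{i=1}^2\int\frac{d\nu}{f_i(u_i)}= C\sum_{i=1}^2\operatorname{length}(u_i(B))<\infty.\qed
\]

\subsection{Auxiliary Lemmas}

\begin{lemma}[Compactness]\label{l:comp}
Let Assumption \ref{a:het} hold, and let $H_1,\dots,H_m$ be the spaces $H_x$ at $m$ distinct points.
(a) If $\phi_{in}\in H_i$ are bounded in norm and $\|\sum_i\phi_{in}\|\to0$, then $(\phi_{1n},\dots,\phi_{mn})$ has a convergent subsequence.
(b) The space $\sum_iH_i$ is closed, and there is $C<\infty$ such that each of its elements has a representation $\phi=\sum_i\phi_i$ with $\phi_i\in H_i$ and $\sum_i\|\phi_i\|\le C\|\phi\|$.
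\end{lemma}

\begin{proof}
Step 1. We show that the $\phi_{in}$ in (a) are uniformly integrable. Write $u_1,\dots,u_m$ for the potential outcomes. By Cauchy--Schwarz and Assumption \ref{a:het}(b), there is a nondecreasing function $\omega$, with $\omega(a)\to0$ as $a\to0$, such that
\[
\nu(A_i\cap A_j)\le\omega(a)\sqrt{\nu(A_i)\nu(A_j)}
\]
whenever $i\ne j$ and $A_i\in\sigma(u_i)$, $A_j\in\sigma(u_j)$ have probability at most $a$. Here $\omega(a)^2$ is the largest integral of a squared density over a set of product measure at most $a^2$.

Put $\zeta_n=\sum_i\phi_{in}$ and $N_n(l)=\sum_i\nu(|\phi_{in}|>l)$, and let $A$ bound $\sum_i\|\phi_{in}\|$. Then $\int_0^\infty N_n\le A$ and $N_n(l)\le A/l$. If $|\phi_{in}|>l$, then $|\zeta_n|>l/m$ or $|\phi_{jn}|>l/m$ for some $j\neq i$. Hence
\[
N_n(l)\le m\,\nu(|\zeta_n|>l/m)+m^2\,\omega(mA/l)\,N_n(l/m).
\]
Integrating over $l>M$,
\[
\sum_i\big\|(|\phi_{in}|-M)_+\big\|\le m^2\|\zeta_n\|+m^3A\,\omega(mA/M).
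\]
Letting $n\to\infty$ and then $M\to\infty$ proves the claim.

Step 2. For $j\ne i$, the operator $E_\nu[\,\cdot\mid u_i]$ on square integrable functions of $u_j$ is Hilbert--Schmidt. It maps the truncations of $\phi_{jn}$ at $\pm M$ into a relatively compact subset of $L^2(\nu)$, and hence of $L^1(\nu)$. By Step 1 the remainders are uniformly small in $L^1(\nu)$ for large $M$. So $\{E_\nu[\phi_{jn}\mid u_i]\}_n$ is totally bounded, and (a) follows from
\[
\phi_{in}=E_\nu[\zeta_n\mid u_i]-\sum_{j\ne i}E_\nu[\phi_{jn}\mid u_i].
\]

Step 3. Consider the sum map on the Banach space $H_1\times\dots\times H_m$. If the bound in (b) failed, there would be bounded tuples at distance one from its kernel whose sums tend to zero. By (a) a subsequence would converge to a point of the kernel, a contradiction. The sum map is thus bounded below on the quotient by its kernel, and its range is closed.
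\end{proof}

The next lemma is Bol's bound, in the two forms that we need.

\begin{lemma}[Additive Relations]\label{l:bol}
Let $u_1,\dots,u_m$, $m\ge2$, be smooth on an open ball, with pairwise linearly independent gradients at every point. Fix $e_0$ in the ball, and call $(\phi_1,\dots,\phi_m)$ normalized if $\phi_i(u_i(e_0))=0$ for all $i$.
\begin{itemize}
\item[(a)] The normalized tuples of polynomials of degree at most $N$ for which all derivatives of $\sum_i\phi_i(u_i)$ up to order $N$ vanish at $e_0$ form a space of dimension at most $(m-1)(m-2)/2$.
\item[(b)] If the $\phi_i(u_i)$ are integrable and sum to zero a.e., then each $\phi_i$ has a smooth version on the range of $u_i$. The normalized tuples of this kind form a space of dimension at most $(m-1)(m-2)/2$.
\end{itemize}
\end{lemma}

\begin{proof}
For smooth $\phi_i$, the tensor of $n$th derivatives of $\sum_i\phi_i(u_i)$ is
\begin{equation}\label{eq:jet}
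\sum_i\phi_i^{(n)}(u_i)(\nabla u_i)^{\otimes n}+\text{terms linear in }\{\phi_i^{(l)}(u_i):1\le l<n\},
\end{equation}
with smooth coefficients. The tensors $(\nabla u_i)^{\otimes n}$ have rank at least $\min(m,n+1)$, as one sees by restricting to a generic plane and using a Vandermonde determinant. If \eqref{eq:jet} vanishes at $e_0$, the lower derivatives therefore determine $(\phi_i^{(n)}(u_i(e_0)))_i$ up to a space of dimension at most $(m-n-1)_+$. Summing over $n\ge1$ gives (a).

For (b), fix $i$ and $\chi$ as in (F2), supported in the ball. Let $w_i$ and $w_{ij}$ be the densities of the images of $\chi\,de$ under $u_i$ and $(u_i,u_j)$. Integrating the relation against $\chi$ times bounded functions of $u_i$ gives
\[
w_i(y)\phi_i(y)=-\sum_{j\ne i}\int w_{ij}(y,\tilde y)\phi_j(\tilde y)\,d\tilde y\quad\text{for a.e.\ }y.
\]
By (F2), $\phi_j$ is locally integrable on the range of $u_j$, so the right side is smooth. We can choose $\chi$ to make $w_i$ positive at any given point of the range of $u_i$, so $\phi_i$ has a smooth version.

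Now \eqref{eq:jet} vanishes everywhere, and for $n=m-1$ it can be solved for all the $\phi_i^{(m-1)}(u_i)$. The vector $(\phi_i^{(l)}(u_i))_{i\le m,\,0\le l\le m-2}$ then satisfies a homogeneous linear differential equation along each segment from $e_0$. It is determined by its value at $e_0$, and the count in (a) applies.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}

Let $\mathcal S$ be the space of functions $F(e,v)=\sum_k\phi_k(g(x_k(v),e),v)$ with $\phi_k$ bounded and measurable. Define a continuous seminorm on $L^1(\nu)$ and its kernel by
\[
D(\psi):=\inf_{F\in\mathcal S}\int\|\psi-F(\cdot,v)\|\,\rho(dv),\qquad T:=\{\psi:D(\psi)=0\}.
\]

Step 1. We show that $\dim T<\infty$ and that, for some $C<\infty$,
\begin{equation}\label{eq:coer}
\operatorname{dist}(\psi,T)\le C\,D(\psi)\quad\text{for all }\psi\in L^1(\nu).
\end{equation}
Let $\psi_n$ be bounded with $D(\psi_n)\to0$. There are $F_n\in\mathcal S$ such that, along a subsequence, $\|\psi_n-F_n(\cdot,v)\|\to0$ for $\rho$-a.e.\ $v$. By (F1) we can choose two such values $v,\tilde v$ with $\X(v)\cap\X(\tilde v)=\emptyset$. By Lemma \ref{l:comp}(b), $F_n(\cdot,v)\in S(v)$ and $F_n(\cdot,\tilde v)\in S(\tilde v)$ have representations whose components are bounded in norm. Their difference tends to zero. Lemma \ref{l:comp}(a), applied to $\X(v)\cup\X(\tilde v)$, shows that the components converge along a further subsequence. Hence $\psi_n$ has a convergent subsequence.

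In particular the unit ball of $T$ is compact, so $\dim T<\infty$. If \eqref{eq:coer} failed, there would be bounded $\psi_n$ at distance one from $T$ with $D(\psi_n)\to0$. A limit point would lie in $T$, a contradiction.

Step 2. We construct observationally equivalent laws. Let $r\in T^\perp$. For $\psi\in L^1(\nu)$ and $F\in\mathcal S$, \eqref{eq:coer} gives
\[
\Big|\int r\psi\,d\nu\Big|\le\|r\|_\infty\operatorname{dist}(\psi,T)\le C\|r\|_\infty\|\psi+F\|_{L^1(\nu\times\rho)} .
\]
So $\psi+F\mapsto\int r\psi\,d\nu$ is a well-defined bounded functional on a subspace of $L^1(\nu\times\rho)$. By the Hahn--Banach theorem there is $s(e,v)$ with $\|s\|_\infty\le C\|r\|_\infty$ such that, for all $F\in\mathcal S$ and $\psi\in L^1(\nu)$,
\[
\int sF\,d(\nu\times\rho)=0,\qquad\int s\psi\,d(\nu\times\rho)=\int r\psi\,d\nu .
\]
Put $\widetilde P=P+s\,(\nu\times\rho)$. The first equality is \eqref{eq:oe}, and the second says that the marginal of $\eps$ is $P_\eps+r\nu$. By Assumption \ref{a:het}(a), $\widetilde P\in\Pd$ when $\|r\|_\infty\le c_0:=\delta\kappa/C$.

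Step 3. Let $\mathcal R$ be the set of $r\in L^\infty(\nu)$ such that $P_\eps+r\nu$ is the marginal of a member of $\Pd$. It is convex and symmetric, and its span contains $T^\perp$ by Step 2. Let $T_0$ consist of the elements of $T$ that annihilate $\mathcal R$. Since $L^\infty(\nu)/T^\perp$ is the dual of the finite dimensional space $T$, the span of $\mathcal R$ equals $T_0^\perp$. Let $t_1=1,t_2,\dots,t_J$ be a basis of $T_0$. The ``only if'' part of (a) holds by definition.

Choose $r_1,\dots,r_l\in\mathcal R$ forming a basis of $T_0^\perp$ modulo the closed subspace $T^\perp$. For small $c$, each $r\in T_0^\perp$ with $\|r\|_\infty\le c$ equals $r_0+\sum_ia_ir_i$ with $r_0\in T^\perp$, $\|r_0\|_\infty\le c_0/2$ and $\sum_i|a_i|\le1/2$. It lies in $\mathcal R$ by convexity and symmetry, which proves (a).

Finally, $P_\eps\ge\kappa\nu$, so the function $\psi$ in (b) belongs to $L^1(\nu)$. It annihilates $\mathcal R$, and hence $T_0^\perp$. Therefore $\psi\in T_0$. \qed

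\subsection{Proof of Corollary \ref{c:main}}

For (a), apply Theorem \ref{t:main}(b) to $g_x$, or to $g_x-g_{\bar x}$. For (b), the constants and the functions $1(g_x\le y)$ span more than $J$ dimensions, and $Q(\cdot,x)$ determines $G(\cdot,x)$. For (c), apply the Borsuk--Ulam theorem to $\theta\mapsto(\int t_jr_\theta\,d\nu)_{j=2}^J$ on a sphere in $\R^J$. It gives $\theta$ with $\int t\,(r_{-\theta}-r_\theta)\,d\nu=0$. If the sphere is small, Theorem \ref{t:main}(a) gives $\widetilde P\in\Pd$ with marginal $P_\eps+(r_{-\theta}-r_\theta)\nu$, and $\|r_\theta\|_\infty\le(1-\delta)\kappa$. The required laws are $P+(r_\theta\nu)\times\rho$ and $\widetilde P+(r_\theta\nu)\times\rho$. \qed

\subsection{Proof of Theorem \ref{t:order}}

Each element of $T$ lies in the closure of $S(v)$ for $\rho$-a.e.\ $v$, and $S(v)$ is closed. Since $T$ has a finite basis, (F1) gives $v,\tilde v$ with $\X(v)\cap\X(\tilde v)=\emptyset$ and $T\subset S(v)\cap S(\tilde v)$.

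Subtracting the two representations of $\psi\in T$ yields a relation among $m\le2K$ potential outcomes, as in Lemma \ref{l:bol}(b). Thus $\psi$ is smooth on $B^\circ$. Moreover, $\psi-\psi(e_0)$ is the sum of those components of a normalized relation that correspond to $\X(v)$. Hence
\[
J\le\dim T\le1+(2K-1)(K-1)=2K^2-3K+2 .
\]

If $y\in g_x(B^\circ)$, then $1(g_x\le y)$ takes each of its two values on an open subset of $B^\circ$. It has no continuous version there, so $G(y,x)$ is not locally identified by Theorem \ref{t:main}(b). Since $\Pd$ is symmetric about $P$, some member has $\widetilde G(y,x)<\tau$. For that member $\widetilde Q(\tau,x)>y\ge Q(\tau,x)$. \qed

\subsection{Proof of Theorem \ref{t:char}}

Let $\mathcal N$ be the space of continuous, compactly supported $s$ on $\E\times(0,1)$ such that $s(e,v)\,de$ has image zero under $g_{x_k(v)}$ for all $k$ and $v$. Adding a small multiple of $s\in\mathcal N$ to the density of $P$ gives a member of $\Pd$. Let $\mathcal L$ be the space of analytic $\psi$ on $\E$ with $\iint s\psi\,de\,dv=0$ for all $s\in\mathcal N$. It contains the constants. It contains $g_x$ if $\mu(x)$ is locally identified, and all powers of $g_x$ if $G(\cdot,x)$ is.

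Step 1. We derive differential conditions. Write $\partial_N\psi(e):=(\partial^\beta\psi(e))_{|\beta|\le N}$, and let $S_N(e,v)$ be the span of $\partial_N(g_{x_k(v)}^{\,l})(e)$ over $k\le K$ and $0\le l\le N$. By Taylor's formula it contains $\partial_N[\phi(g_{x_k(v)})](e)$ for every smooth $\phi$. The set $\mathcal U_N$ on which $\dim S_N(e,v)$ is maximal is open and nonempty. We claim that
\begin{equation}\label{eq:SN}
\partial_N\psi(e)\in S_N(e,v)\quad\text{for all }\psi\in\mathcal L\text{ and }(e,v)\in\mathcal U_N .
\end{equation}
Let $a(e,v)$ be the projection of $\partial_N\psi(e)$ on the orthogonal complement of $S_N(e,v)$. On $\mathcal U_N$ it is locally a smooth function of $(e,x_1(v),\dots,x_K(v))$. For smooth $\chi\ge0$ with compact support in $\mathcal U_N$, put $s=\sum_\beta(-\partial_e)^\beta(\chi a_\beta)$. Integration by parts shows that $s(\cdot,v)$ annihilates every smooth function of $g_{x_k(v)}$, so $s\in\mathcal N$. It also gives $0=\iint s\psi=\iint\chi|a|^2$. This proves \eqref{eq:SN}. Note that $s$ is smooth if $h$ is smooth in $v$.

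Step 2. We show that $\dim\mathcal L\le1+(2K-1)(K-1)$. Let $\mathcal L_0$ be a finite dimensional subspace. By analyticity there is $N$ such that $\psi\mapsto\partial_N\psi(e)$ is one-to-one on $\mathcal L_0$ at some $e$, and hence on an open dense set. Take a ball $B$ and an interval $I$ with $B\times I\subset\mathcal U_N$.

Among the $x$ with $g_x$ nonconstant, write $x\sim\tilde x$ if $\nabla g_x$ and $\nabla g_{\tilde x}$ are everywhere linearly dependent. This is an equivalence relation, because these gradients are nonzero on open dense sets. Each class is countable. Otherwise, by analyticity in $\tilde x$, every $\nabla g_{\tilde x}$ would be parallel to one $\nabla g_x$, and heterogeneity would be scalar. We can therefore choose $v,\tilde v\in I$ such that no class meets both $\X(v)$ and $\X(\tilde v)$.

Select one $g_x$ from each class that meets $\X(v)\cup\X(\tilde v)$, and call these $u_1,\dots,u_m$, with $m\le2K$. Choose $e_0\in B$ at which their gradients are nonzero and pairwise independent, and at which $\partial_N$ is one-to-one on $\mathcal L_0$. Near $e_0$, each $g_x$ with $x\in\X(v)\cup\X(\tilde v)$ is constant or a smooth function of its representative.

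Let $\psi\in\mathcal L_0$ vanish at $e_0$. By \eqref{eq:SN}, $\psi$ agrees to order $N$ at $e_0$ with a sum of normalized polynomials in the representatives for $v$, and also with such a sum for $\tilde v$. If $m\le1$, one sum is empty and $\psi=0$. Otherwise the difference of the sums gives a tuple as in Lemma \ref{l:bol}(a), of which $\partial_N\psi(e_0)$ is a fixed linear function. So $\dim\mathcal L_0-1\le(2K-1)(K-1)$.

This proves the first claim in (a). It also proves (c), since the powers of a nonconstant $g_x$ are linearly independent.

Step 3. We prove sufficiency. Let $L=L(g)<\infty$ in \eqref{eq:lin}, with $1,\alpha_1,\dots,\alpha_L$ a basis of the span of the constants and the $g_x$. Then $\alpha(\eps)$ is integrable whenever the ASF is defined. The function $p$ is analytic, being a linear transformation of finitely many $g(\cdot,e)$, and its values span $\R^L$. The data determine
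\[
E[Y\mid Z=z_k,V=v]=p_0(x_k(v))+p(x_k(v))'E[\alpha(\eps)\mid V=v].
\]
If the $p(x_k(v))$ span $\R^L$ for a.e.\ $v$, they thus determine $E[\alpha(\eps)]$ and the ASF. This gives sufficiency in (b). For (a), choose $\bar x_1,\dots,\bar x_L$ such that the $p(\bar x_k)$ form a basis, and let $x_k(v)=\bar x_k+\eta v$ with $\eta>0$ small.

Step 4. Let $K=2$ and let the ASF be locally identified. We show that $L(g)=2$. Heterogeneity is not scalar, so $L(g)\ge2$, and $L(g)\le3$ by (a). Suppose that $L(g)=3$, and let $\mathcal G$ be the four dimensional span of the constants and the $g_x$. By analyticity in $x$:
\begin{itemize}
\item[($*$)] a proper subspace of $\mathcal G$ that includes the constants contains $g_x$ for only countably many $x$.
\end{itemize}
Take $B\times I\subset\mathcal U_2$ such that some pair of gradients is independent throughout $B$. By \eqref{eq:SN}, for each $v\in I$ the gradients of $g_{x_1(v)}$ and $g_{x_2(v)}$ span all the $\nabla g_x$ on $B$, and so are independent there. Fix $v_0\in I$, put $(a,b)=(g_{x_1(v_0)},g_{x_2(v_0)})$, and extend $(a,b)$ to coordinates on a small box. On that box every element of $\mathcal G$ is a function of $(a,b)$. By \eqref{eq:SN}, its mixed second derivative vanishes in the local coordinates $(g_{x_1(v)},g_{x_2(v)})$, for every $v\in I$.

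Taking $v=v_0$ shows that $\mathcal G$ has a basis $1,a,b,A(a)+C(b)$. By ($*$), for all but countably many $v\in I$, each $g_{x_k(v)}$ is an invertible affine transformation of
\[
w_k=A(a)+C(b)-\lambda_ka-\theta_kb,\qquad k=1,2,
\]
where $\lambda_k,\theta_k$ depend on $v$. Let dots denote derivatives of $A$ and $C$. The mixed derivatives of $a$, $b$ and $A+C$ in $(w_1,w_2)$ vanish, so
\[
\ddot A\,\partial_{w_1}a\,\partial_{w_2}a+\ddot C\,\partial_{w_1}b\,\partial_{w_2}b=0.
\]
The vector $\partial_{w_2}(a,b)$ is tangent to a level curve of $w_1$. It is thus a nonzero multiple of $(\dot C-\theta_1,\lambda_1-\dot A)$, and likewise with the indices exchanged. Hence
\begin{equation}\label{eq:sep}
\ddot A\,(\dot C-\theta_1)(\dot C-\theta_2)+\ddot C\,(\dot A-\lambda_1)(\dot A-\lambda_2)=0 .
\end{equation}

If $\ddot A\equiv0$, then $\ddot C\not\equiv0$, and \eqref{eq:sep} forces $\dot A\equiv\lambda_k$ for some $k$. Then $w_k$ lies in the span of $1,b,C(b)$. This occurs for uncountably many $v$, contrary to ($*$). The case $\ddot C\equiv0$ is symmetric.

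So $\dot A$ and $\dot C$ are both nonconstant. Fixing $b$ with $\ddot C(b)\ne0$ shows that $(\dot A-\lambda_1)(\dot A-\lambda_2)$ is a nonzero constant multiple of $\ddot A$. The monic quadratics with roots $\lambda_1,\lambda_2$ obtained from different $v$ are therefore proportional on the range of $\dot A$, and hence equal. Thus $\{\lambda_1,\lambda_2\}$ does not depend on $v$, and by symmetry neither does $\{\theta_1,\theta_2\}$. At most four functions $w_k$ occur, again contrary to ($*$). Hence $L(g)=2$.

Step 5. It remains to show that the rank condition in (b) is necessary. Suppose that it fails on a set $\V_1$ of positive measure, which we may take to be compact. Choose measurable unit vectors $n(v)\in\R^2$ orthogonal to $p(x_1(v))$ and $p(x_2(v))$, with signs such that $\int_{\V_1}n(v)\,dv\ne0$. Since heterogeneity is not scalar, $(\alpha_1,\alpha_2)$ extends to local coordinates somewhere in $\E$. In those coordinates let $\chi$ be a smooth probability density with compact support, and perturb the density of $P$ by a small multiple of
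\[
1(v\in\V_1)\,n(v)'\nabla_\alpha\chi .
\]
By integration by parts, this preserves the law of $p(x_k(v))'\alpha(\eps)$ given $V=v$, and shifts $E[\alpha(\eps)]$ by a nonzero multiple of $\int_{\V_1}n(v)\,dv$. The values of $p$ span $\R^2$, so the ASF changes. \qed

\section{Asymptotic Theory}

The total variation distance between laws of $n$ i.i.d.\ observations is at most $n$ times that for one observation. It therefore suffices to make the latter $o(1/n)$.

\subsection{Proof of Theorem \ref{t:poly}}

Let $\chi$ be a smooth probability density with compact support in $B^\circ$, positive at a point where $g_x=y$. Let $\chi_0$ be a smooth probability density with compact support in $\V_0$. Let $w(a)$ and $w_{\tilde x}(a,b)$ be the densities of the images of $\chi\,de$ under $g_x$ and $(g_x,g_{\tilde x})$. By (F2), $w(y)>0$. Applying (F2) to the submersion $(\tilde x,e)\mapsto(\tilde x,g_x(e),g_{\tilde x}(e))$, with a cutoff in $\tilde x$, shows that the supports of $w_{\tilde x}$ and their derivatives of each order are bounded uniformly over $\tilde x\in\X_0$. Put
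\[
s_\lambda(e)=\chi(e)\big[\sin\{\lambda(g_x(e)-y)\}-c_\lambda\big],\qquad c_\lambda=\int w(a)\sin\{\lambda(a-y)\}\,da,
\]
so that $\int s_\lambda=0$. Repeated integration by parts in $a$ shows that, for every $N$, both $c_\lambda$ and $\int w_{\tilde x}(a,b)\sin\{\lambda(a-y)\}\,da$ are $O(\lambda^{-N})$, uniformly in $b$ and $\tilde x\in\X_0$. The image of $s_\lambda\,de$ under $g_{\tilde x}$ thus has total variation $O(\lambda^{-N})$, uniformly over $\X_0$. In contrast,
\[
\int1(g_x\le y)\,s_\lambda\,de=-w(y)/\lambda+O(\lambda^{-2}).
\]
For large $n$, let $P_n-P$ have density $\lambda^{-m-1}s_\lambda(e)\chi_0(v)$ with $\lambda=n^{\gamma/(m+3)}$. Its derivatives up to order $m$ are $O(1/\lambda)$, and $|dP_n/dP-1|\le\delta$ by Assumption \ref{a:smooth}(a). The DSF moves by an amount of exact order $\lambda^{-m-2}$, which eventually exceeds $n^{-\gamma}$. The distance for one observation is $O(\lambda^{-N})$, which is $o(1/n)$ for large $N$. \qed

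\subsection{Proof of Theorem \ref{t:normal}}

Use the coordinates $a=(e_1+e_2x-y)/\sigma$ and $b=\Delta e_2/\sigma$. Fix $\sigma>0$ so small that the normal density of $(a,b)$ given $V=v$ is at least a fixed positive multiple of $\exp\{-(a^2+b^2)/8\}$ for all $v\in\V_0$. The event $\{g_x\le y\}$ is $\{a\le0\}$. For $|\tilde x-x|\ge\Delta$, $g_{\tilde x}$ is an invertible affine function of $\lambda a+b$, where $\lambda=\Delta/(\tilde x-x)\in[-1,1]$.

Step 1. We construct the perturbation. Given $\lambda_1,\dots,\lambda_K\in[-1,1]$, put $N=2K+1$ and $M=N^{N/2}\exp(-N/2)$. Let $s(a,b)$ be the real function with Fourier transform
\[
\widehat s(\xi,\zeta)=\iint\exp\{i(\xi a+\zeta b)\}\,s\,da\,db=\frac{i\xi}{M}\prod_{k=1}^K(\xi^2-\lambda_k^2\zeta^2)\,\exp(-\xi^2/2-\zeta^2).
\]
Then $\iint s=0$, and the image of $s$ under $\lambda a+b$ has Fourier transform $\widehat s(\lambda\zeta,\zeta)$. We claim that, for a universal constant $C$,
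\begin{equation}\label{eq:ghost}
|s(a,b)|\le C\exp\{-(a^2+b^2)/8\},\qquad\Big|\iint_{a\le0}s\Big|\ge\frac{\exp(-1)}{\pi(\sqrt N+1)} .
\end{equation}

The function $N\log R-R^2/2$ attains its maximum $\log M$ at $R=\sqrt N$. Its second derivative is at most $-1$ everywhere, and at least $-2$ for $R\ge\sqrt N$. In the inversion formula, shift the contours to $\xi-ia/4$ and $\zeta-ib/4$, and put $R^2=\xi^2+\zeta^2+(a^2+b^2)/16$. The polynomial in $\widehat s$ has modulus at most $R^N/M$. The integrand is therefore bounded by
\[
\frac{R^N\exp(-R^2/2)}{M}\exp\Big\{-\frac{\zeta^2}2-\frac{3a^2}{16}-\frac{5b^2}{32}\Big\}\le\exp\Big\{-\frac{(R-\sqrt N)^2}2-\frac{\zeta^2}2-\frac{5(a^2+b^2)}{32}\Big\}.
\]
Since $|\xi|\le R\le|\xi|+|\zeta|+|a|+|b|$, the integral of $\exp\{-(R-\sqrt N)^2/2\}$ over $\xi$ is at most $2(|\zeta|+|a|+|b|+\sqrt{2\pi})$. Integrating over $\zeta$ and using $5/32>1/8$ gives the first bound in \eqref{eq:ghost}.

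Inverting $\widehat s(\xi,0)$ gives
\[
\iint_{a\le0}s=-\frac1{\pi M}\int_0^\infty\xi^{N-1}\exp(-\xi^2/2)\,d\xi ,
\]
which does not depend on the $\lambda_k$. The second bound follows because $\xi^N\exp(-\xi^2/2)\ge M\exp(-1)$ on $[\sqrt N,\sqrt N+1]$.

Step 2. We prove the lower bound in (a). For $v\in\V_0$, let $s_v$ correspond to $\lambda_k=\Delta/(x_k(v)-x)$, and add $\eta s_v$ to the conditional density of $(a,b)$ given $V=v$. The image of $s_v$ under each $g_{x_k(v)}$ is zero. By \eqref{eq:ghost}, the resulting law lies in $\Pd$ for some $\eta>0$ that does not depend on $K$ or $h$, and $G(y,x)$ moves by at least $cK^{-1/2}$. Both sets of values in (a) are intervals by convexity.

Step 3. We prove (b). Use the same perturbation with all $\lambda_k=0$ and $K=\lceil\log n\rceil$. By \eqref{eq:ghost}, $G(y,x)$ moves by at least $c(\log n)^{-1/2}$. The image of $s$ under $\lambda a+b$ is $\pm\lambda^N/M$ times the $N$th derivative of the centred normal density with variance $\lambda^2+2$. The $N$th Hermite polynomial has second moment $N!$, so for $|\lambda|\le1$ this image has $L^1$ norm at most
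\[
\Big(\frac{\lambda^2}{\lambda^2+2}\Big)^{N/2}\frac{\sqrt{N!}}{M}\le2N^{1/4}\,3^{-N/2}=o(1/n),
\]
by Stirling's inequality and $\log3>1$.

Step 4. We prove the upper bound in (a). We may assume $K\ge3$. Put $m=\lfloor(K-1)/2\rfloor$, and let $\widetilde P$ be observationally equivalent to $P$. For a.e.\ $v$, two linearly independent combinations of $\eps$ are normal under $\widetilde P$ given $V=v$, so all conditional moments are finite. By polynomial interpolation, as after Theorem \ref{t:order}, the first $2m$ conditional moments of $g_x$ agree under $P$ and $\widetilde P$.

Let $F$ be the standardized conditional CDF of $g_x$ under $\widetilde P$, and let $d(\xi)$ be the difference between its characteristic function and that of $\Phi$. Taylor's formula gives $|d(\xi)|\le2(\xi^2/2)^m/m!$. The smoothing inequality (Feller, 1971, Section XVI.3) states that, for every $A>0$,
\[
\sup|F-\Phi|\le\frac1\pi\int_{-A}^A\Big|\frac{d(\xi)}{\xi}\Big|\,d\xi+\frac{24}{\pi\sqrt{2\pi}\,A}.
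\]
With $A^2=2m\exp(-1)$ the integral is at most $2/m$, so the right side is $O(K^{-1/2})$ with a universal constant. Integrating over $v$ completes the proof. \qed

\end{document}
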